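# On common shadow prices for logarithmic investors with transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shadow price replaces a market with proportional transaction costs by a frictionless one without changing the welfare of a given investor. Kallsen and Muhle-Karbe [*Ann. Appl. Probab.* **20** (2010) 1341–1358] constructed it in the Black–Scholes model for logarithmic utility of consumption and a Merton fraction in $(0,1)$.

We determine how far this process can be made independent of the investor. For finitely many such investors whose drifts or impatience rates are not all equal, the average welfare error is bounded away from zero over all semimartingales in the spread. If the investors start with cash, the least error for a small spread $\varepsilon$ has exact order $\varepsilon^{2/3}$, $\varepsilon^{4/3}$ or $\varepsilon^{2}$, and we find the sharp constant in each case. In the Brownian filtration, the same expansions describe what these investors gain by pooling their accounts.

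## 1. Introduction

Can a market with transaction costs be represented by one without them? For a single investor this is often possible. Following Jouini and Kallal [13] and Cvitanić and Karatzas [3], one looks for a *shadow price*: a frictionless price between bid and ask which gives her the same maximal utility. Kallsen and Muhle-Karbe [14] constructed it for the logarithmic consumption problem of Davis and Norman [6].

Their construction was extended to power utility in [2, 11]. General existence results and counterexamples appear in [1, 4, 5]. For a small spread $\varepsilon$, the welfare loss due to transaction costs is of order $\varepsilon^{2/3}$ [12], and Gerhold, Muhle-Karbe and Schachermayer [7] expanded the logarithmic solution to all orders.

All of these results concern one investor. It is a familiar remark that a shadow price depends on preferences and endowment [4], and the equilibrium model [22] gives each agent her own shadow market. Qualitative stability of dual optimizers is studied in [10], and approximate shadow prices for one mean-variance investor in [17]. We know of no earlier bound on how well a *single* frictionless price can serve several investors.

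We answer this question in the model of [14]. Investor $i$ has logarithmic utility, Merton fraction $\theta_i\in(0,1)$ and impatience rate $\delta_i>0$. No price in the spread understates anyone's welfare. Let $\Gamma$ be the infimum of the average overstatement over all semimartingales in the spread, including those with jumps or extra randomness. Suppose that the pairs $(\theta_i,\delta_i)$ are not all equal. We show that $\Gamma>0$ for every spread (Theorem 4.3). Its size is governed by
$$p_i:=\theta_i(1-\theta_i),\qquad k_i:=\frac{\delta_i}{1-\theta_i}.$$
For investors who start with cash, Theorem 5.2 gives, with explicit constants,
$$\Gamma\sim\text{const}\cdot\begin{cases}\varepsilon^{2/3}&\text{if the }p_i\text{ are not all equal},\\ \varepsilon^{4/3}&\text{if the }p_i\text{ agree but the }k_i\text{ do not},\\ \varepsilon^{2}&\text{if both the }p_i\text{ and the }k_i\text{ agree}.\end{cases}$$
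In the first case, every common price misses a fixed share of the effect of transaction costs, and this share can be arbitrarily close to one. The last case occurs for Merton fractions $\theta$ and $1-\theta$ with matching impatience rates. If some investors buy initially and others sell, a term of order $\varepsilon$ is added. Finally, for cash endowments and the Brownian filtration, the same expansions give the gain from trading through a joint account (Theorem 6.1).

Section 2 describes the model, and Section 3 explains the exponents informally. Sections 4 and 5 treat arbitrary and small spreads, respectively. Pooling is considered in Section 6.

## 2. The Merton problem for several investors

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. The filtration may be larger than that of $W$. There is a bond with price $1$ and a stock with bid and ask prices
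$$Se^{-\varepsilon/2},\quad Se^{\varepsilon/2},\qquad\text{where } S=e^X,\quad X_t=W_t-t/2,\quad \varepsilon>0 .$$
Admissibility is defined as in [14]. Holdings are predictable and of finite variation, trades and consumption are settled in the bond, and the liquidation value stays nonnegative.

Investor $i\in\{1,\dots,n\}$ starts with $(\eta^i_B,\eta^i_S)\in\mathbb R_+^2\setminus\{0\}$ bonds and stocks. She believes that the drift of the stock is $\theta_i$. With $L^i:=\mathscr E(\theta_iW)$, she therefore maximizes
$$J_i(c):=\delta_iE\int_0^\infty e^{-\delta_it}L^i_t\log c_t\,dt ,$$
read as $-\infty$ if the negative part is not integrable. Her maximal utility is denoted by $U_i^*$.

After a change of the units of time and stock, this is the problem of [14], with $\theta_i$ in place of $\mu/\sigma^2$ and $\delta_i$ in place of $\delta/\sigma^2$. We keep the parameter restriction of that paper.

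**Standing assumption.** $0<\theta_i<1$ and $\delta_i>0$ for all $i$.

Fix weights $w_i>0$ with sum one, and put $\mathcal J:=[-\varepsilon/2,\varepsilon/2]$.

**Definition 2.1.** A *frictionless price* is a process $\widetilde S=Se^C$, where $C$ is a $\mathcal J$-valued semimartingale. Let $U_i(\widetilde S)$ be the supremum of $J_i$ when $\widetilde S$ is traded without costs and with nonnegative wealth, starting from $V^i_0:=\eta_B^i+\eta_S^i\widetilde S_0$. The *excess* of investor $i$ and the *gap* are
$$e_i(\widetilde S):=U_i(\widetilde S)-U_i^*\ge0,\qquad \Gamma:=\inf_{\widetilde S}\sum_iw_ie_i(\widetilde S).$$
We also set
$$I_i(x):=\inf\{e_i(\widetilde S):C_0=x\},\qquad \Gamma_0:=\inf_{x\in\mathcal J}\sum_iw_iI_i(x).$$

Thus $\widetilde S$ is a shadow price for investor $i$ if and only if $e_i(\widetilde S)=0$. Multiplying her endowment by $e^y$ adds $y$ to $U_i^*$, so the excess measures a relative gain in wealth. The number $\Gamma_0\le\Gamma$ is the cost of agreeing on the initial price alone. Using $\max_ie_i$ in place of the average changes $\Gamma$ by a factor of at most $1/\min_iw_i$.

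Throughout, we write
$$m_i(t):=w_ie^{-\delta_it}L^i_t,\qquad M:=\sum_im_i,\qquad \bar y:=\frac1M\sum_im_iy_i .$$
For constants $y_1,\dots,y_n$, the number
$$\mathcal V(y):=E\int_0^\infty\sum_im_i(y_i-\bar y)^2\,dt$$
is finite, and it is positive unless all $y_i$ agree.

**Definition 2.2.** A frictionless price is *regular* if $C_0$ is deterministic and $dC=b\,dX+a\,dt$ with $a$, $b$ and $1/(1+b)$ bounded. In this case
$$\frac{d\widetilde S}{\widetilde S}=h\,(dW+\xi\,dt),\qquad h:=1+b,\quad \xi:=\frac ah+\frac b2 .$$

For a regular price the frictionless solution is classical (cf. [9], Theorem 3.1). With $Z:=\mathscr E(-\int\xi\,dW)$, investor $i$ holds the fraction $(\theta_i+\xi)/h$ of her wealth in stock and consumes at the rate $\delta_iV_0^ie^{-\delta_it}L^i_t/Z_t$. This gives
$$w_i\bigl(U_i(\widetilde S)-\log(\delta_iV_0^i)+1\bigr)=\frac12E\int_0^\infty m_i(\theta_i+\xi)^2dt.\tag{2.1}$$

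## 3. Heuristic derivation of the rates

This section serves only as motivation. In Stratonovich form, the solution of [14] satisfies
$$dC=-s(C)\circ\Bigl(dX+\frac{\delta}{1-\pi(C)}\,dt\Bigr).$$
Here $\pi$ is the fraction of wealth in stock, and $s$ is the amount by which the volatility is reduced. For small spreads, $\pi$ ranges over an interval around $\theta$ of half-width about $r=(3p^2\varepsilon/4)^{1/3}$. The change $\xi$ in the market price of risk is also of order $r$.

The leading terms of $s$ and $\xi$ depend on the investor only through $p$. The next terms depend on $p$ and $k$. Two investors should therefore disagree about $\xi$ at order $r$, $r^2$ or $r^3$. Each of them has minimal frictionless utility at her own shadow price, so her excess should be quadratic in the disagreement. This suggests the orders $r^2$, $r^4$ and $r^6$.

A proof must show that the third disagreement does not vanish. It must also rule out better prices of a quite different kind. To this end, we give the investors positions whose total exposure to $C$ cancels that of a convex test function. The drift of $C$ then drops out, and jumps or extra noise can only increase the resulting bound.

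## 4. Nonexistence of a common shadow price process

Let $\widetilde S=Se^C$ be any frictionless price. Write the continuous martingale part of $C$ as $\int b\,dW+C^\perp$ with $C^\perp$ orthogonal to $W$, and put $h:=1+b$. By the occupation time formula, $b=0$ for almost every $t$ with $C_t\in\partial\mathcal J$. Terms containing a factor $b$ are read as zero there.

The vector $m$ solves $dm_i=m_i(\theta_i\,dW-\delta_i\,dt)$. For smooth $\Phi$, define operators $\mathcal D,\mathcal A$ by $d\Phi(m)=\mathcal D\Phi\,dW+\mathcal A\Phi\,dt$.

A *test function* $\Psi(m,x)$ is a finite sum of products of a smooth function of $m\in(0,\infty)^n$ of size $O(M)$ and a function of $x\in\mathcal J$ with absolutely continuous derivative. We require $\Psi$ to be convex in $x$.

**Lemma 4.1.** *Let $\Psi$ be a test function and let $f_i(m,x)\in[0,1]$ be continuous, with $\sum_im_if_i=-\Psi_x$. Put*
$$H:=\sum_im_i\Bigl(\theta_if_i-\frac{f_i^2}2+bf_i(\theta_i+1-f_i)+\frac{b^2}2f_i(1-f_i)\Bigr)+b\,\mathcal D\Psi_x+\frac{b^2}2\Psi_{xx}+\mathcal A\Psi,$$
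*evaluated along $(m,C,b)$. If $H/M$ is bounded below, then*
$$\sum_iw_i\bigl(U_i(\widetilde S)-E\log(\delta_iV_0^i)+1\bigr)\ge E\Psi(w,C_0)+E\int_0^\infty H\,dt.\tag{4.1}$$
*If $\widetilde S$ is also regular, the two sides differ by exactly*
$$\frac12E\int_0^\infty\sum_im_i(\theta_i+\xi-hf_i)^2dt.\tag{4.2}$$

*Proof.* Let $R^i:=\log\mathscr E\bigl(\int f_i(m,C_-)\,d\widetilde S/\widetilde S_-\bigr)$. Itô's formula gives
$$dR^i=f_i\,d(X+C)+\tfrac12f_i(1-f_i)\bigl(h^2dt+d\langle C^\perp\rangle\bigr)+\bigl(\log(1-f_i+f_ie^{\Delta C})-f_i\Delta C\bigr).$$
The jump term is nonnegative because the logarithm is concave. Itô's formula also holds for functions with absolutely continuous derivative ([18], Theorems IV.70 and IV.71). Hence
$$d\Psi=\Psi_x\,dC+\tfrac12\Psi_{xx}\bigl(b^2dt+d\langle C^\perp\rangle\bigr)+\mathcal D\Psi\,dW+(\mathcal A\Psi+b\,\mathcal D\Psi_x)\,dt+(\Delta\Psi-\Psi_x\Delta C),$$
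where the jump term is nonnegative by convexity.

Put $Y^i:=m_iR^i+\int\delta_im_iR^i\,dt$, so that
$$dY^i=m_i\,dR^i+\theta_im_iR^i_-\,dW+\theta_im_if_ih\,dt .$$
In $\sum_iY^i+\Psi$ the integrals against $dC$ cancel. Collecting the other terms, we obtain
$$\sum_iY^i+\Psi(m,C)=\Psi(w,C_0)+\int H\,dt+\text{local martingale}+\text{increasing process}.\tag{4.3}$$
The increasing process vanishes if $\widetilde S$ is regular.

Choose bounded stopping times $\tau_j\uparrow\infty$ which reduce the local martingale and keep the $R^i$ bounded. This is possible since $|\Delta R^i|\le\varepsilon$. Let investor $i$ hold the fraction $f_i$ in stock until $\tau_j$ and only bonds afterwards, always consuming $\delta_i$ times her wealth. That wealth is $V_0^i\exp(R^i_{t\wedge\tau_j}-\delta_it)$, so
$$w_iJ_i=w_i\bigl(E\log(\delta_iV_0^i)-1\bigr)+EY^i_{\tau_j}.$$
Moreover, $E\Psi(m,C)_{\tau_j}\to0$ because $EM_{\tau_j}=E\int_{\tau_j}^\infty\sum_i\delta_im_i\,dt\to0$. Taking expectations in (4.3) and letting $j\to\infty$ proves (4.1).

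In the regular case, the right side of (4.1) equals $\lim_j\sum_iEY^i_{\tau_j}$. We also have
$$EY^i_{\tau_j}=E\int_0^{\tau_j}m_i\bigl(hf_i(\theta_i+\xi)-\tfrac12h^2f_i^2\bigr)dt.$$
Comparison with (2.1) gives (4.2). ∎

Next we recall the solution for one investor, dropping the index. Let
$$\alpha:=1-2\theta,\qquad \pi:=\frac1{1+e^{-\beta}},\qquad\kappa:=\delta(1+e^\beta)=\frac\delta{1-\pi}.$$
By [14], Proposition 4.2, there is a strictly decreasing function $g(\beta)$ from a compact interval onto $\mathcal J$, with $g'=0$ at both ends, such that
$$g''=(1-g')\bigl(2(\pi-\theta)-\alpha g'\bigr)-2\kappa g'(1-g')^2.\tag{4.4}$$
Any such function may be used below. In the variables
$$x:=g,\qquad z:=-g',\qquad\omega:=1+z,\qquad\zeta:=1-2\pi-\alpha\omega,$$
we have $\kappa=2\delta/(1+\alpha\omega+\zeta)$, and (4.4) becomes
$$x_\beta=-z,\qquad z_\beta=\omega(\zeta-2\kappa\omega z),\qquad \zeta_\beta=\tfrac12(\zeta^2+\alpha^2\omega^2-1)+2\alpha\kappa\omega^2z.\tag{4.5}$$
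The functions $z$ and $\zeta$ have no common zero. At such a point we would have $z_\beta=0$ and $z_{\beta\beta}=-2p<0$, contradicting $z\ge0$. In particular, $z>0$ in the interior.

From now on we regard these quantities as functions of $x\in\mathcal J$, and define
$$s:=\frac z\omega,\qquad \xi:=\pi(1-s)-\theta=-\frac{\zeta+z}{2\omega},\qquad a:=-\frac{\zeta}{2\omega^2}.$$
These definitions and (4.5) give
$$a=(1-s)\bigl(\xi+\tfrac12s\bigr)=\tfrac12ss'-\kappa s.\tag{4.6}$$

Lemmas 4.3 and 4.4 of [14] provide, for every initial value in $\mathcal J$, a regular price with coefficients $b=-s(C)$, $a(C)$ and $\xi(C)$. By Lemma 4.5 and Theorem 4.6 there, one of these prices, $\widehat S=Se^{\widehat C}$, is a shadow price. Its optimal policy holds the fraction $\pi(\widehat C)$ in stock and is admissible under transaction costs. These constructions are local in time, so they apply in our formulation by Girsanov's theorem and (2.1).

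Finally, put
$$F:=\frac1\delta\Bigl(\theta\pi-\frac{\pi^2}2-\frac{\pi(1-\pi)s}2\Bigr).$$
The next lemma identifies $F$ as the value function of a minimization over prices with state variable $C$. This view of the one-investor problem is due to Choi, Sîrbu and Žitković [2].

**Lemma 4.2.** *We have $F'=-\pi$, and $F''=\pi(1-\pi)(1-s)/s$ is bounded away from zero in the interior of $\mathcal J$. Moreover,*
$$I(x)=\log(\eta_B+\eta_Se^x)+F(x)+\log\delta-1-U^*,\qquad\min_{\mathcal J}I=0 .$$

*Proof.* From (4.5) we get $s_\beta=\zeta/\omega-2\kappa z$. Also $(1-2\pi)s+\zeta/\omega=2(\theta-\pi)$. Hence
$$\delta F_\beta=\pi(1-\pi)\bigl(\theta-\pi-\tfrac12(1-2\pi)s-\tfrac12s_\beta\bigr)=\delta\pi z .$$
Since $x_\beta=-z$, the claims about $F'$ and $F''$ follow. Being continuous, monotone and smooth in the interior, $F'$ is absolutely continuous.

For later use we compute $H$ for any number of investors. If $\Psi=\sum_im_iF_i+\Phi$ and $f_i=\pi_i+d_i$, expansion in $d_i$ gives
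$$\begin{aligned}H={}&\sum_im_i\frac{\pi_i(1-\pi_i)}{2s_i}(b+s_i)^2+\sum_im_i\Bigl[d_i\Bigl(h(\theta_i-h\pi_i)+b+\frac{b^2}2\Bigr)-\frac{h^2d_i^2}2\Bigr]\\&+b\,\mathcal D\Phi_x+\frac{b^2}2\Phi_{xx}+\mathcal A\Phi.\end{aligned}\tag{4.7}$$
On $\partial\mathcal J$, where $b=s_i=0$, the first sum is zero.

Now take $n=1$ and $\Phi=d_1=0$. Then $H\ge0$. For the regular prices of [14], both $H$ and (4.2) vanish. Lemma 4.1 gives the formula for $I$, and $I(\widehat C_0)=0$. ∎

**Theorem 4.3.** *Let $\varepsilon>0$ be arbitrary.*

(i) *For every frictionless price, every $i$ and every $t\ge0$,*
$$e_i(\widetilde S)\ge\tfrac12(\inf F_i'')\,e^{-\delta_it}E\bigl[L^i_t(\log\widetilde S_t-\log\widehat S^i_t)^2\bigr].$$
*In particular, $\widehat S^i$ is the only shadow price of investor $i$.*

(ii) *$\Gamma=0$ if and only if $(\theta_i,\delta_i,\widehat S^i_0)$ is the same for all $i$.*

*Proof.* (i) Drop the index. Let $\widehat V$ be the optimal wealth process for $\widehat S$, and put $\hat\pi:=\pi(\widehat C_t)$ and $\Delta:=C_t-\widehat C_t$.

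In the market $\widetilde S$, copy the optimal stock holdings and consumption up to time $t$. These trades are feasible at bid and ask prices, so the wealth at time $t$ is at least
$$\widehat V_t(1-\hat\pi+\hat\pi e^\Delta)\ge\widehat V_te^{\hat\pi\Delta}.$$
The proof of Lemma 4.1 works unchanged from the initial time $t$. With the test function of Lemma 4.2, it shows that the supremum of the utility from $t$ onwards is at least
$$e^{-\delta t}E\bigl[L_t\bigl(\log(\delta\widehat V_t)-1+\hat\pi\Delta+F(C_t)\bigr)\bigr].$$
For $\widetilde S=\widehat S$, this is exactly what the optimal policy earns after $t$. Therefore
$$e(\widetilde S)\ge e^{-\delta t}E\bigl[L_t\bigl(F(C_t)-F(\widehat C_t)-F'(\widehat C_t)\Delta\bigr)\bigr],$$
which proves (i).

(ii) If the triples agree, one process is a shadow price for everyone. Conversely, let $\Gamma=0$. By (i), a minimizing sequence converges in probability to each $\widehat S^i_t$ at every $t$. Hence all the processes $\widehat C^i$ coincide.

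This continuous process is not constant, since $s_i$ and $a_i$ have no common zero. Its coefficients are unique, so $s_i=s_j$ and $a_i=a_j$ on some open interval. There $z$ and $\zeta$ agree too.

By (4.5), it follows that $\kappa_i=\kappa_j$ and that $\beta_i-\beta_j$ is constant on this interval. As $\beta_i$ is not constant, the identity $\delta_i(1+e^{\beta_i})=\delta_j(1+e^{\beta_j})$ forces $\delta_i=\delta_j$ and $\beta_i=\beta_j$. Finally, $\xi_i=\xi_j$ gives $\theta_i=\theta_j$. ∎

## 5. Sharp bounds for small transaction costs

We fix the investors and let $\varepsilon\downarrow0$. Parametrize $\mathcal J$ by
$$x=x(v):=\frac\varepsilon4(v^3-3v),\qquad v\in[-1,1].$$
This cubic is the known leading-order shape of shadow prices (cf. [15]). For $p=\theta(1-\theta)$, put
$$r:=\Bigl(\frac{3p^2\varepsilon}4\Bigr)^{1/3},\qquad s_0:=\frac{r^2(1-v^2)}p,\qquad\text{so that}\quad x'(v)=-\frac{rs_0}p,\quad x''(v)=\frac{2r^3v}{p^2}.\tag{5.1}$$
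All error terms below are uniform in $v$ and $m$.

We shall compare investors in two situations:

- **Case $\ell=1$:** all $p_i$ equal $p$. We set $\chi_i:=k_i/p$.
- **Case $\ell=2$:** all $p_i$ equal $p$ and all $k_i$ equal $k$. We set $\chi_i:=\alpha_ik/p^2$.

Expansions for one investor were obtained in [7] from the implicit function theorem. We need a version which compares investors at the same value of $x$, up to the boundary.

**Proposition 5.1.** *For small $\varepsilon$, the solutions of (4.4) can be chosen such that, for each investor,*
$$s=s_0A(v,r),\qquad\xi=rB(v,r).$$
*Here $A,B$ are smooth on $[-1,1]\times[0,r_0]$ for some $r_0>0$, with $A(v,0)=1$ and $B(v,0)=v$. In Case $\ell$,*
$$B_i-B_j=r^\ell(\chi_i-\chi_j)P_\ell+O(r^{\ell+1}),\qquad A_i-A_j=r^\ell(\chi_i-\chi_j)Q_\ell+O(r^{\ell+1}),$$
*where*
$$P_1=-\frac{5-v^2}6,\quad Q_1=-\frac v3,\qquad P_2=-\frac{v(7-3v^2)}{12},\quad Q_2=-\frac{5-3v^2}{12}.$$

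*Proof.* **Step 1.** Substitute $\zeta=-2ru$, $z=r^2\hat z/p$ and $x=\varepsilon\hat x$. With $u$ as the independent variable, (4.5) reads
$$\hat z'=-\frac{2\omega}D\Bigl(u+\frac{r\kappa\omega\hat z}p\Bigr),\qquad\hat x'=-\frac{3\hat z}{4D},\qquad D:=1-\frac{\zeta^2+\alpha^2z(2+z)}{4p}-\frac{\alpha\kappa\omega^2z}p.\tag{5.2}$$
This system is smooth in $r$ near zero. Solve it on $[-2,2]$ with $(\hat z,\hat x)(0)=(z_0,x_0)$ near $(1,0)$. Then $\hat z$ has simple zeros $u_\pm$ near $\pm1$ and is positive between them.

For $r=0$ we have $\hat z=z_0-u^2$ and $\hat x(u_\pm)=x_0\mp z_0^{3/2}/2$. By the implicit function theorem, the conditions $\hat x(u_\pm)=\mp1/2$ determine $(z_0,x_0)$ as a smooth function of $r$.

To recover $g$, define $\beta$ by $d\zeta/d\beta=-2pD$. Then (4.5) holds, and it implies that $\pi:=(1-\zeta-\alpha\omega)/2$ satisfies $\pi_\beta=\pi(1-\pi)$. After a shift of $\beta$, the function $g:=x$ solves (4.4) with the required boundary conditions.

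**Step 2.** Define $u(v,r)\in[u_-,u_+]$ by $\hat x(u)=(v^3-3v)/4$. It is smooth for $|v|<1$, and $u(v,0)=v$.

Near $u_+$ we can write $\hat x(u)+1/2=(u-u_+)^2\gamma(u,r)^2$ with $\gamma$ smooth and positive. The defining equation becomes
$$(u-u_+)\gamma(u,r)=\tfrac12(v-1)\sqrt{v+2}.$$
Hence $u(v,r)$ is smooth up to $v=1$, and likewise up to $v=-1$. Since $\hat z$ vanishes at both ends, the functions
$$A=\frac{\hat z}{(1-v^2)\omega},\qquad B=\frac1\omega\Bigl(u-\frac{r\hat z}{2p}\Bigr)$$
are smooth and have the stated values at $r=0$.

**Step 3.** To first order in $r$, the right sides of (5.2) are $-2u-2r(k/p)\hat z$ and $-3\hat z/4$. For the second order, note that $\alpha^2=1-4p$ and
$$\kappa=k\Bigl(1+\frac{(1-\alpha)ru}{2p}\Bigr)+O(r^2),\qquad \frac1D=1+r^2\Bigl(\frac{u^2}p+\frac{\alpha^2\hat z}{2p^2}+\frac{\alpha k\hat z}{p^2}\Bigr)+O(r^3).$$
So the only second-order terms not determined by $(p,k)$ are $r^2\alpha kp^{-2}$ times $-u\hat z$ and $-3\hat z^2/4$, respectively.

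In Case $\ell$, the solutions $(\hat z,\hat x)$ of investors $i$ and $j$ therefore differ by $r^\ell(\chi_i-\chi_j)(z^{(\ell)},x^{(\ell)})+O(r^{\ell+1})$, where
$$\begin{aligned}(z^{(1)})'&=-2(1-u^2),&(x^{(1)})'&=-\tfrac34z^{(1)},\\(z^{(2)})'&=-u(1-u^2),&(x^{(2)})'&=-\tfrac34z^{(2)}-\tfrac34(1-u^2)^2.\end{aligned}$$
Because $\hat x'(u_\pm)=0$, the boundary conditions are $x^{(\ell)}(\pm1)=0$. The unique solutions are
$$\begin{aligned}z^{(1)}&=-2u+\tfrac23u^3,&x^{(1)}&=-\tfrac18(1-u^2)(5-u^2),\\z^{(2)}&=\tfrac14(1-u^2)^2-\tfrac23,&x^{(2)}&=-\tfrac1{16}u(1-u^2)(7-3u^2).\end{aligned}$$
It remains to compare at equal $v$ instead of equal $u$. At $r=0$ we have $\hat x'=-3(1-u^2)/4$ and $\hat z'=-2u$, so
$$P_\ell=\frac{4x^{(\ell)}(v)}{3(1-v^2)},\qquad Q_\ell=\frac{z^{(\ell)}(v)-2vP_\ell}{1-v^2}.$$
These are the stated polynomials. ∎

We can now determine the gap.

**Theorem 5.2.** *Let $\nu_i:=\eta^i_S/(\eta^i_B+\eta^i_S)$. As $\varepsilon\downarrow0$,*
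$$\Gamma_0=\varepsilon\min\Bigl\{\sum_iw_i(\theta_i-\nu_i)^+,\ \sum_iw_i(\theta_i-\nu_i)^-\Bigr\}+O(\varepsilon^{4/3}).$$
*If the $\theta_i-\nu_i$ are all positive or all negative, then $\Gamma_0=0$ for small $\varepsilon$. Moreover:*

(a) *In all cases,*
$$\Gamma=\frac12\Bigl(\frac{3\varepsilon}4\Bigr)^{2/3}E\int_0^\infty\Bigl(\sum_im_ip_i^{4/3}-M\bar p^{\,4/3}\Bigr)dt+O(\varepsilon).$$
*The expectation is positive unless all $p_i$ agree.*

(b) *If all $p_i$ equal $p$, then*
$$\Gamma=\Gamma_0+\frac{14}{45}\,p^{2/3}\,\mathcal V(k)\Bigl(\frac{3\varepsilon}4\Bigr)^{4/3}+O(\varepsilon^{5/3}).$$

(c) *If, in addition, all $k_i$ equal $k$, then*
$$\Gamma=\Gamma_0+\frac7{40}\,k^2\,\mathcal V(\theta)\,\varepsilon^2+O(\varepsilon^{7/3}).$$

*In each case a regular price attains $\Gamma$ up to the stated error. If the pairs $(\theta_i,\delta_i)$ are not all equal, then $\liminf_{\varepsilon\downarrow0}\Gamma/\varepsilon^2>0$.*

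*Proof.* **Step 1: the initial term.** Lemma 4.2 and Proposition 5.1 give $I_i'=\nu_i-\theta_i+O(\varepsilon^{1/3})$. Since $\min I_i=0$,
$$I_i(x)=(\theta_i-\nu_i)^+\bigl(\tfrac\varepsilon2-x\bigr)+(\theta_i-\nu_i)^-\bigl(\tfrac\varepsilon2+x\bigr)+O(\varepsilon^{4/3}).$$
This yields the expansion of $\Gamma_0$. If all $\theta_i-\nu_i$ have the same strict sign, all $I_i$ vanish at the same endpoint for small $\varepsilon$.

**Step 2: proof of (a).** In this step, define $r$ and $s_0$ by (5.1) with $\bar p$ in place of $p$, so that they depend on $m$. Apply Lemma 4.1 with
$$\Psi=\sum_im_i\Bigl(\frac{\theta_i^2}{2\delta_i}-\theta_ix\Bigr)-Mr\int_0^xv(y)\,dy,\qquad f_i=\theta_i+rv .$$
Here $\Psi_{xx}=M\bar p/s_0>0$, and $f_i\in[0,1]$ for small $\varepsilon$. Both $\mathcal D(Mr)$ and $\mathcal A(Mr)$ are $O(M\varepsilon^{1/3})$. Consequently,
$$\frac HM=-\frac{r^2v^2}2+\bar p\bigl(1+O(\varepsilon^{1/3})\bigr)b+\bar p\bigl(1+O(\varepsilon^{2/3})\bigr)\frac{b^2}{2s_0}+O(\varepsilon),$$
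with error terms independent of $b$. The minimum over $b$ and the value at $b=-s_0$ are both $-r^2/2+O(\varepsilon)$. This includes the endpoints, where $b=s_0=0$.

For the reverse bound, let $v$ solve $dv=(\bar p/r)\,dX$ with reflection at $\pm1$, and set $C:=x(v)$. The reflection terms disappear because $x'(\pm1)=0$. We obtain a regular price with $b=-s_0$ and $a=rv$. For this price $\theta_i+\xi-hf_i=O(\varepsilon^{2/3})$, so (4.2) is $O(\varepsilon^{4/3})$. Hence
$$\begin{aligned}\inf_{\widetilde S}\sum_iw_iU_i(\widetilde S)={}&\sum_iw_i\Bigl(\log\bigl(\delta_i(\eta_B^i+\eta_S^i)\bigr)-1+\frac{\theta_i^2}{2\delta_i}\Bigr)\\&-\frac12\Bigl(\frac{3\varepsilon}4\Bigr)^{2/3}E\int_0^\infty M\bar p^{\,4/3}dt+O(\varepsilon).\end{aligned}\tag{5.3}$$
For investor $i$ alone, the infimum is $U_i^*$. Subtracting these one-investor expansions gives the formula in (a). Positivity follows from the strict convexity of $p\mapsto p^{4/3}$.

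**Step 3: a test function for (b) and (c).** Consider Case $\ell$, and put
$$q:=r^{1+\ell},\qquad N(m):=\sum_im_i(\chi_i-\bar\chi)^2 .$$
The function $N$ is homogeneous of degree one and smooth on $\mathbb R^n_+\setminus\{0\}$. Thus $N$, $\mathcal DN$ and $\mathcal AN$ are $O(M)$. For both values of $\ell$,
$$\phi(v):=P_\ell^2+(1-v^2)Q_\ell^2=\frac{25-6v^2-3v^4}{36\ell^2},\qquad\phi_*:=\int_0^1\phi\,dv=\frac{28}{45\ell^2}.$$

We replace $\phi$ by its mean using a corrector, as in homogenization (cf. [21]). Define $\psi$ on $\mathcal J$ by
$$\psi(0)=0,\qquad\psi'(x)=\frac{v(13+3v^2)}{90\ell^2r}.$$
From (5.1) we get $\psi=O(r^2)$, $\psi'=O(1/r)$, $\psi''=O(1/(r^2s_0))$ and
$$rv\psi'+\tfrac12s_0^2\psi''=\phi_*-\phi.\tag{5.4}$$
Now set
$$\Psi:=\sum_im_iF_i+\tfrac12q^2N\psi,\qquad f_i:=\pi_i+d_i,\qquad d_i:=\bar\xi-\xi_i+d_0,\qquad d_0:=-\frac{q^2N\psi'}{2M}.$$
Then $\sum_im_if_i=-\Psi_x$. Proposition 5.1 and $q\le r^2$ give
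$$\xi_i-\bar\xi=O(q),\qquad s_i-\bar s=O(rq),\qquad d_0=O(rq),\qquad\pi_i=\theta_i+O(r).$$
Also $F_i''=(p/s_0)(1+O(r))$, while $q^2\psi''=O(r^2/s_0)$. For small $\varepsilon$, therefore, $\Psi$ is convex and $f_i\in[0,1]$.

**Step 4: the lower bound.** In the interior of $\mathcal J$, write (4.7) as $H=H_0+H_1y+H_2y^2$ with $y:=b+\bar s$. The preceding estimates give
$$H_2=\frac{Mp}{2s_0}\bigl(1+O(r)\bigr),\qquad H_1=\sum_im_i\frac{\pi_i(1-\pi_i)}{A_i}(A_i-\bar A)+O(Mq)=O(Mq).$$
The last equality uses $\pi_i(1-\pi_i)/A_i=p+O(r)$, $A_i-\bar A=O(r^\ell)$ and $\sum_im_i(A_i-\bar A)=0$. Hence, for every $b$,
$$H\ge H_0-\frac{H_1^2}{4H_2}\ge H_0-O(Mq^2r^2).$$

To find $H_0$, put $b=-\bar s$ in (4.7). We evaluate its three parts up to errors $O(Mq^2r)$.

By Proposition 5.1, the first sum equals $\frac12q^2N(1-v^2)Q_\ell^2$.

In the second sum,
$$\theta_i-h\pi_i=-\xi_i-\pi_i(s_i-\bar s).\tag{5.5}$$
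The factor multiplying $d_i$ is therefore $\bar\xi-\xi_i+\Lambda+O(rq)$, where
$$\Lambda:=-h\bar\xi-\bar s+\tfrac12\bar s^2=-rv+O(r^2)$$
does not depend on $i$. So the second sum equals
$$\tfrac12\sum_im_i(\xi_i-\bar\xi)^2+Md_0\Lambda=\tfrac12q^2N\bigl(P_\ell^2+rv\psi'\bigr)$$
to the stated accuracy.

The last line of (4.7) contributes $\frac14q^2Ns_0^2\psi''$.

Adding the three parts and using (5.4), we find
$$H_0=\tfrac12q^2\phi_*N+O(Mq^2r).\tag{5.6}$$
On $\partial\mathcal J$ we have $b=\bar s=0$, and (5.6) holds for $H$ by continuity. Lemmas 4.1 and 4.2 now show that every frictionless price satisfies
$$\sum_iw_ie_i(\widetilde S)\ge E\sum_iw_iI_i(C_0)+\tfrac12q^2\phi_*\mathcal V(\chi)-O(q^2r).\tag{5.7}$$
The error term does not depend on $\widetilde S$, and the first term on the right is at least $\Gamma_0$.

**Step 5: the upper bound.** Put
$$\mu_i:=\frac{p^2}{2r^2}A_i\,\partial_vA_i+\frac prA_i\kappa_i .$$
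By (4.6) and (5.1), $a_i=rvA_i^2-(rs_0/p)\mu_i$. Let $v$ solve
$$dv=\frac pr\bar A\,dX+\bar\mu\,dt$$
with reflection at $\pm1$, started so that $x(v_0)$ minimizes $\sum_iw_iI_i$. For fixed $\varepsilon$, the coefficients are bounded and Lipschitz in $v$, uniformly in $m$. Hence a strong solution exists.

The process $C:=x(v)$ defines a regular price with $b=-\bar s$ and
$$a=rv\bar A^2-\frac{rs_0}p\bar\mu=\bar a+O(r^{1+2\ell})=(1-\bar s)\bigl(\bar\xi+\tfrac12\bar s\bigr)+O(rq),$$
where the last step uses (4.6). Thus $\xi=\bar\xi+O(rq)$. By (5.5), $\theta_i+\xi-hf_i=O(rq)$, so (4.2) is $O(q^2r^2)$.

Since $H=H_0$ for this price, (5.7) is an equality up to $O(q^2r)$. We conclude that
$$\Gamma=\Gamma_0+\frac{14}{45\ell^2}\,r^{2+2\ell}\,\mathcal V(\chi)+O(r^{3+2\ell}).$$
For $\ell=1$ we have $\mathcal V(\chi)=\mathcal V(k)/p^2$, which gives (b). For $\ell=2$ we have $\mathcal V(\chi)=4k^2\mathcal V(\theta)/p^4$ and $r^6=9p^4\varepsilon^2/16$, which gives (c).

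Finally, $\theta_i$ and $k_i$ determine $\delta_i$. If the pairs $(\theta_i,\delta_i)$ are not all equal, one of (a)–(c) therefore applies with a positive constant. ∎

**Remark 5.3.** Using $S$ itself as the common price amounts to ignoring transaction costs. By (2.1) and (5.3),
$$\frac{\Gamma}{\sum_iw_ie_i(S)}\longrightarrow1-\frac{E\int_0^\infty M\bar p^{\,4/3}dt}{E\int_0^\infty\sum_im_ip_i^{4/3}dt}.$$
Take two investors and let $\theta_2\downarrow0$. The last quotient tends to $E\int m_1(m_1/M)^{1/3}dt\big/E\int m_1\,dt$, which tends to zero as $w_1\downarrow0$. So the best common price may remove an arbitrarily small share of the error made by ignoring the costs.

At the other extreme, the investors $(\theta,\delta)=(1/3,2)$ and $(2/3,1)$ with cash endowments have a gap of exact order $\varepsilon^2$. This reflects a symmetry of (4.5). For $\delta=0$, which corresponds to the growth-optimal problem of [8], the system depends on $\theta$ only through $\alpha^2$. Consumption breaks this symmetry.

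## 6. The gain from pooling

Suppose that the filtration is the augmented filtration of $W$ and that investor $i$ starts with $(w_i,0)$. The investors may open a joint account, which pays transaction costs only on their net trades. Their *gain from pooling* is
$$G:=\sup\sum_iw_i\bigl(J_i(c^i)-U_i^*\bigr).$$
The supremum is over consumption rates whose sum can be financed from $(1,0)$ under transaction costs.

For $T>0$, let $\mathcal Z$ be the set of strictly positive martingales $Z$ on $[0,T]$ with $Z_0=1$ for which some local martingale $Z'$ makes $Z'/Z$ lie in the spread. This set is convex and contains $1$.

We use two theorems of Schachermayer [19, 20], in which self-financing strategies may discard cash. They assume that consistent price systems exist for all spreads, which holds here because $S$ is a martingale.

- A bounded $\mathscr F_T$-measurable claim $Y$ with $E[Z_TY]\le1$ for all $Z\in\mathcal Z$ can be superreplicated from $(1,0)$ with liquidation value bounded below.
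- If a liquidation value is bounded below and nonnegative at $T$, it is nonnegative on $[0,T]$.

Apply the first to $Y=\int_0^Tc\,dt$, and the second to the resulting strategy with consumption withdrawn. It follows that a bounded rate $c\ge0$ can be financed on $[0,T]$ whenever $E\int_0^TZc\,dt\le1$ for all $Z\in\mathcal Z$.

**Theorem 6.1.** *For the Brownian filtration and the cash endowments above,*
$$\Gamma\le G\le\inf_{\widetilde S\text{ regular}}\sum_iw_ie_i(\widetilde S).$$
*Hence $G>0$ for every spread unless all $(\theta_i,\delta_i)$ agree. The expansions (a)–(c) of Theorem 5.2 hold for $G$, with $\Gamma_0=0$.*

*Proof.* Put $\rho_i:=\delta_im_i$, $\rho:=\sum_i\rho_i$ and
$$\Upsilon_T(Z):=E\int_0^T\sum_i\rho_i\log\frac{\rho_i}Z\,dt,\qquad T\le\infty.$$
Note that $w_iJ_i(c)=E\int_0^\infty\rho_i\log c\,dt$ and $E\int_0^\infty\rho_i\,dt=w_i$. By concavity,
$$\rho_i\log c^i\le\rho_i\log(\rho_i/Z)+Zc^i-\rho_i.\tag{6.1}$$

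Let $\widetilde S$ be regular, with $Z$ as in Section 2. Then $\sum_iw_iU_i(\widetilde S)=\Upsilon_\infty(Z)$. Pooled consumption satisfies $E\int_0^\infty Z\sum_ic^i\,dt\le1$, so (6.1) gives the upper bound.

For the lower bound, fix $T<\infty$ and $\lambda\in(0,1)$. Below, $o(1)$ refers to $T\to\infty$ with $\lambda$ fixed. We follow the usual duality argument (cf. [16]).

The functional $E\int_0^T\rho\log Z\,dt$ has a maximizer $\widehat Z>0$ in the closure of $\mathcal Z$ in $dt\otimes P$-measure. This follows from Komlós' lemma, since $\mathcal Z$ is bounded in $L^1$ and the functions $\rho\log^+Z$ are uniformly integrable. Differentiating towards $Z\in\mathcal Z$ and using Fatou's lemma gives
$$E\int_0^TZ\frac\rho{\widehat Z}\,dt\le E\int_0^T\rho\,dt\le1 .$$

Thus, for each constant $K$, the rate $(1-\lambda)\min(\rho/\widehat Z,K)$ can be financed on $[0,T]$ from $1-\lambda$. Give investor $i$ the share $\rho_i/\rho$ of it. After $T$, pay her $\lambda w_ie^{-t}$ out of the remaining cash. Letting $K\to\infty$ yields
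$$G+\sum_iw_iU_i^*\ge\Upsilon_T(\widehat Z)+\log(1-\lambda)-o(1).\tag{6.2}$$

Next choose $Z^j\in\mathcal Z$ converging to $\widehat Z$ almost everywhere, and let $Z:=(1-\lambda)Z^j+\lambda\in\mathcal Z$. Extend $Z$ and a corresponding $Z'$ beyond $T$ by $Z_t:=Z_T$ and $Z'_t:=Z'_TS_t/S_T$. Then $Z'/Z$ is a frictionless price, and in this market investor $i$ satisfies $E\int_0^\infty Zc^i\,dt\le w_i$. By (6.1) and $Z\ge\lambda$,
$$\Gamma+\sum_iw_iU_i^*\le\Upsilon_\infty(Z)\le\Upsilon_T(Z)+o(1),$$
uniformly in $j$. The bound $Z\ge\lambda$ also permits the reverse Fatou lemma as $j\to\infty$. Hence
$$\Gamma+\sum_iw_iU_i^*\le\Upsilon_T(\widehat Z)-\log(1-\lambda)+o(1).$$
Compare this with (6.2), and let first $T\to\infty$ and then $\lambda\downarrow0$. This proves $\Gamma\le G$. The remaining claims follow from Theorems 4.3 and 5.2. ∎

**Remark 6.2.** The joint account acts as one investor with a random utility function. From this point of view, the leading term in (5.3) is the one suggested by the general small-cost formulas of [15, 21]. When the $p_i$ agree, that term shows no gain from pooling. Theorem 6.1 shows that the gain is nevertheless positive unless all $(\theta_i,\delta_i)$ agree, and gives its exact order.

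Our proofs use logarithmic utility, and they use the standing assumption to keep the fractions $f_i$ in $[0,1]$. We make no claim for investors with different risk aversions or with Merton fractions outside $(0,1)$.
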